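# Trading Laplacian Solves for Walk Steps: Query Bounds for Random Walk Centrality

Claude

*Autonomous unpublished manuscript*

**Abstract**—The random walk centrality of a node is its mean hitting time from stationarity. The FastWalk algorithm of Liu, Xie, Zehmakan and Zhang estimates all these values from one Laplacian solve at a pivot and repeated runs of Wilson's algorithm. We study how much sampling further solves can save. Suppose that one run takes at most $n\tau$ expected steps, where $\tau\ge3$, and that the pivot solve is free. For $q$ up to order $1/(\epsilon\sqrt{\log(1/\epsilon)})$ and large $n$, every algorithm with $q$ further black-box solves needs $\Omega(n\tau/((q+1)\epsilon^2))$ graph probes to reach a small mean relative error $\epsilon$. This holds for simple unweighted graphs when $\epsilon$ and the solver tolerance are at least of order $(q+1)\sqrt{\tau\log n/n}$. For weighted graphs probed by walk steps, it holds at every positive tolerance. Given a sufficiently accurate solver, a new hybrid algorithm attains the bound up to an additive $O(n\tau\log n)$. The two bounds agree up to constants on an explicit parameter range for both kinds of graph.

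**Index Terms**—Random walk centrality, Laplacian solver, Wilson's algorithm, query complexity, lower bound.

## I. Introduction

Random walk centrality (RWC) scores a node by the expected time that a stationary random walk needs to reach it. Up to known factors, the scores form the diagonal of the pseudo-inverse of the normalized Laplacian, so on large graphs they must be approximated.

Zhang et al. [2] do this with $O(\log n/\epsilon^2)$ calls to a Laplacian solver. Liu et al. [1] asked whether fewer calls suffice. Their algorithm FastWalk makes one call, at a pivot node, and obtains everything else from the walks that Wilson's algorithm [3] performs while sampling spanning trees. They name more efficient sampling as a direction for future work.

This raises the question of the exchange rate between solves and walk steps. To our knowledge, earlier lower bounds treat only one resource at a time. Those for graph probes [5], [6] allow no solves, and those for matrix-vector queries [7]–[9] allow no probes.

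In this paper, we determine the rate over a wide parameter range. If probes are counted in units of one run of Wilson's algorithm, then $q$ additional solves and $l$ units achieve mean relative error $\epsilon$ precisely when $(q+1)\,l\gtrsim\epsilon^{-2}$. Corollary V.3 states the range.

Our contributions are the following, where $n\tau$ bounds the expected cost of one run.

- We prove that $\Omega(n\tau/((q+1)\epsilon^2))$ probes are necessary for adaptive algorithms when $(q+1)^2\log(q+2)\lesssim\epsilon^{-2}$ and $n$ is large. For unweighted graphs we allow neighbor and adjacency queries, but need $\epsilon$ and the solver tolerance to be $\gtrsim(q+1)\sqrt{\tau\log n/n}$. For weighted graphs we allow any positive tolerance, and the probes are walk steps.
- We give an algorithm, HybridWalk, that uses $q$ solves and $O(n\tau/((q+1)\epsilon^2)+n\tau\log n)$ walk steps. A solver tolerance of order $\epsilon n^{-a}$ suffices, for any fixed $a>0$.
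- We deduce that FastWalk, with a suitable number of trees, is within $O(\log n)$ of the optimal probe count for its own additive guarantee. This holds among algorithms with no further solves, in the range of Corollary III.2.

**Roadmap.** Section II collects definitions. Section III gives the query model and states the lower bound, which Section IV proves. Section V presents the algorithm, and Section VI discusses earlier work.

## II. Preliminaries

### A. Notations

We write $[k]=\{1,\dots,k\}$, $e_i$ for a standard basis vector, and $\circ$ for the entrywise product. The norm $\|\cdot\|$ is Euclidean or spectral, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_{\max}$ is the largest absolute entry. Also $\|\mathbf x\|_A^2=\mathbf x^\top A\mathbf x$. Logarithms are natural, and implied constants are absolute unless stated otherwise.

### B. Graph and Corresponding Matrices

Let $\mathcal G=(V,E)$ be a connected undirected graph with $n\geq 2$ nodes, positive edge weights and no loops. It has degree vector $d$, volume $\nu=\sum_ud_u$, stationary distribution $\pi=d/\nu$, Laplacian $L$ and normalized Laplacian $\mathcal L$.

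For a pivot $v$, the matrices $L_v$ and $\mathcal L_v$ omit row and column $v$. Let $X$ be $L_v^{-1}$ padded with zeros at $v$. It is positive semidefinite and entrywise nonnegative. The vector $Xd$ lists the hitting times to $v$, and $X_{uu}$ is the effective resistance $R_{uv}$. Put

$$t_u=(\mathcal L_v^{-1})_{uu}=d_uR_{uv},\qquad T=\sum_{u\ne v}t_u .$$

### C. Random Walk Centrality

The RWC of $u$ is $H_u=\mathcal L^\dagger_{uu}/\pi_u$. With $\chi_u=e_u-\pi$, the standard relation between the two pseudo-inverses (see [1], [2]) reads

$$\mathcal L^\dagger_{uw}=\sqrt{d_ud_w}\,\chi_u^\top L^\dagger\chi_w=\sqrt{d_ud_w}\,\chi_u^\top X\chi_w .$$

In particular, $d$ and $Xd$ determine the pivot column of $\mathcal L^\dagger$. Moreover,

$$H_u/\nu=\chi_u^\top L^\dagger\chi_u=X_{uu}-2(X\pi)_u+\pi^\top X\pi\le X_{uu}+T/\nu, \tag{1}$$

because convexity gives $\pi^\top X\pi\le\sum_w\pi_wX_{ww}=T/\nu$.

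### D. Existing Methods

FastWalk runs Wilson's algorithm $l$ times with root $v$. It records the average number $\tilde t_u$ of steps taken out of $u$, and substitutes $\tilde t_u/d_u$ for $X_{uu}$ in (1). With an exact pivot solve, its error is $\pi_u|\tilde H_u-H_u|=|\tilde t_u-t_u|$.

**Lemma II.1.** *For $0<\gamma<1$, $\Pr(|\tilde t_u-t_u|\ge\gamma t_u)\le2e^{-l\gamma^2/4}$.*

*Proof.* By Wilson's cycle-popping theorem [3], the law of the step counts does not depend on the order of the starting nodes. Taking $u$ first shows that its count in one run is geometric on $\{1,2,\dots\}$ with mean $t_u$. By [10, Theorems 2.1 and 3.1], an average of $l$ such variables lies beyond $\lambda t_u$ with probability at most $e^{-l(\lambda-1-\log\lambda)}$. Take $\lambda=1\pm\gamma$. ∎

## III. Query Formulation of RWC

An algorithm receives $V$, $v$, $d$ and $Xd$ exactly, so the pivot solve of [1] is free. It may then interleave the following queries adaptively.

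1. **Solve.** It submits $\mathbf b\perp\mathbf 1$ and receives some $\mathbf x$ with $\|\mathbf x-L^\dagger\mathbf b\|_L\le\theta\|L^\dagger\mathbf b\|_L$. This is the solver guarantee used in [1], with tolerance $\theta$.
2. **Walk step.** It names a node and receives a neighbor drawn proportionally to edge weight. The weight is not reported.
3. **Neighbor or adjacency query**, for unweighted graphs. It asks for the $i$-th neighbor of a node, or whether two nodes are adjacent.

Queries of the last two kinds are *probes*. Other computation is free. The algorithm must work with every solver that meets the guarantee, including randomized ones. Its *mean relative error* is $\frac1n\sum_u|\tilde H_u-H_u|/H_u$, the measure used in the experiments of [1].

Let $\mathcal C(n,\tau)$ consist of the $n$-node graphs with a maximum-degree pivot and $T\le n\tau$. Let $\mathcal C_0(n,\tau)$ consist of its simple unweighted members in which every $t_u\le\tau$.

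**Theorem III.1.** *There are constants $0<c<1/2$ and $C$ with the following property. Let $\tau\ge3$ and $\epsilon,\theta\in(0,1)$, and let the integer $q\ge0$ satisfy*

$$(q+1)^2\log(q+2)\le c/\epsilon^2. \tag{2}$$

*Consider either of these settings.*

*(a) Inputs lie in $\mathcal C_0(n,\tau)$, all probes are allowed, and $\min\{\epsilon,\theta\}\ge C(q+1)\sqrt{\tau\log n/n}$.*

*(b) Inputs lie in $\mathcal C(n,\tau)$, the probes are walk steps, and $n\ge C(q+1)$.*

*Suppose that an algorithm uses at most $q$ solves and $s$ probes, and on every input has mean relative error at most $\epsilon$ with probability at least $2/3$. Then*

$$s\ge\frac{c\,n\tau}{(q+1)\epsilon^2}.$$

*In setting (a), the same holds if the guarantee is instead $\max_u\pi_u|\tilde H_u-H_u|\le\epsilon\tau$.*

**Corollary III.2.** *Let $\tau\ge3$ and $C\sqrt{\tau^3\log n/n}\le\epsilon_a\le\sqrt c\,\tau$. On $\mathcal C_0(n,\tau)$, with only the exact pivot solve, achieving $\max_u\pi_u|\tilde H_u-H_u|\le\epsilon_a$ with probability $2/3$ requires $\Omega(n\tau^3/\epsilon_a^2)$ probes. FastWalk achieves it with $O(n\tau^3\log n/\epsilon_a^2)$ steps.*

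*Proof.* For the lower bound, use Theorem III.1 with $q=0$ and $\theta=\epsilon=\epsilon_a/\tau$. For the upper bound, use Lemma II.1 with $\gamma=\epsilon_a/\tau$ and $l=O(\gamma^{-2}\log n)$. When all the estimates are accurate, the number of steps is $l\sum_u\tilde t_u\le2ln\tau$. ∎

## IV. Lower Bound: Hiding a Matrix in a Graph

We first analyze a game about a $k\times k$ matrix. Its heavy diagonal entries affect the quantities to be estimated. Its light off-diagonal entries are rarely sampled, and their uncertainty masks the diagonal from the solver. We then embed the game in graphs.

### A. Theoretical Foundation

Fix integers $k\ge100$ and $r$, a number $\eta>0$, and $\alpha=1/100$. Let $\mu$ be the doubly stochastic $k\times k$ matrix with $\mu_{ii}=1/2$ and $\mu_{ij}=1/(2(k-1))$ for $i\ne j$. The hidden matrix $\xi$ has independent $N(0,1/r)$ entries, each conditioned to lie in $[-\alpha,\alpha]$. Define

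$$\beta=\tfrac12I+\xi,\qquad Z=\mu\circ\beta,\qquad M=\begin{pmatrix}2I&-Z\\-Z^\top&2I\end{pmatrix},\qquad F_i=(M^{-1})_{ii}\quad(i\in[k]).$$

The absolute row and column sums of $\mu\circ\xi$ are at most $\alpha$. Hence $\|Z-I/4\|\le\alpha$ and $I\preceq M\preceq3I$.

A player makes a bounded number of adaptive moves of two kinds.

- A *toss* of coin $(i,j)$ returns an independent sign with mean $\beta_{ij}$.
- A *noisy solve* with $\mathbf b\ne0$ returns $\mathbf x=M^{-1}(\mathbf b+\zeta)$, where $\zeta$ is independent and uniform in the ball of radius $\eta\|\mathbf b\|$.

The player then outputs $\tilde F_1,\dots,\tilde F_k$. A *line* is a row or a column of the array of coins. A run is *balanced* if there are at most $k/100$ exceptional lines outside which every coin $(i,j)$ is tossed at most $2rk\mu_{ij}$ times.

Put $\delta=1/(4000k\sqrt r)$. The *score* of a balanced run is the number of $i$ with $|\tilde F_i-F_i|<\delta$. Other runs score zero.

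**Lemma IV.1.** *There is a constant $C_0$ such that, if $r\ge C_0\log k$, every player making at most $k/100$ noisy solves has expected score at most $0.45k$. This holds for every $\eta>0$.*

*Proof.* Fix the player's internal randomness and condition on a balanced transcript. By Bayes' rule, $\xi$ has density

$$f(\xi)\propto\mathbb 1[\|\xi\|_{\max}\le\alpha]\;e^{-r\|\xi\|_F^2/2}\prod_{\text{tosses}}(1+\sigma\beta_{ij})\prod_{\text{solves}}\Big(\det M\cdot\mathbb 1\big[\|M\mathbf x-\mathbf b\|\le\eta\|\mathbf b\|\big]\Big),$$

where $\sigma$ is the outcome of a toss.

**A direction that the solves miss.** Let $U\subseteq\mathbb R^k$ consist of the vectors that are orthogonal to the first halves of all answers $\mathbf x$ and vanish on the exceptional rows. Define $U'$ likewise from the second halves and the exceptional columns. Both have codimension at most $k/50$.

For $i_0\in[k]$, let $a$ and $a'$ be the orthogonal projections of $e_{i_0}$ onto $U$ and $U'$. Call $i_0$ *good* if $a_{i_0},a'_{i_0}\ge1/2$. The nonnegative numbers $1-a_{i_0}$ sum over $i_0$ to the codimension of $U$, and likewise for $U'$. So at most $0.08k$ indices are not good.

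Fix a good index $i_0$. Put $\gamma=1/(20k\sqrt r)$ and $h_{ij}=\gamma a_ia'_j/\mu_{ij}$. For large $C_0$,

$$\|h\|_F\le2k\gamma=\frac1{10\sqrt r}\le\frac\alpha2 .$$

Replacing $\xi$ by $\xi\pm h$ replaces $M$ by $M\mp\Gamma$, where

$$\Gamma=\gamma\begin{pmatrix}0&aa'^\top\\a'a^\top&0\end{pmatrix}.$$

Every answer satisfies $\Gamma\mathbf x=0$, and $h$ vanishes on the exceptional lines.

**The density is spread along this direction.** Suppose $\|\xi\|_{\max}\le\alpha/2$ and $f(\xi)>0$. We bound $f(\xi+h)f(\xi-h)/f(\xi)^2$ factor by factor. All the indicators are unchanged.

- The Gaussian factor contributes $e^{-r\|h\|_F^2}\ge0.99$.
- A toss contributes $1-h_{ij}^2/(1+\sigma\beta_{ij})^2\ge1-5h_{ij}^2$. By balance, the sum of $h_{ij}^2$ over all tosses is at most
$$\sum_{i,j}2rk\gamma^2a_i^2a_j'^2/\mu_{ij}\le4rk^2\gamma^2=0.01 .$$
So the tosses together contribute at least $0.95$.
- A determinant contributes $\det\big(I-(M^{-1/2}\Gamma M^{-1/2})^2\big)\ge1-\|\Gamma\|_F^2\ge1-2\gamma^2$. Together these contribute at least $0.99$.

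The product exceeds $0.81$. The inequality of arithmetic and geometric means gives

$$f(\xi+h)+f(\xi-h)\ge1.8f(\xi). \tag{3}$$

**The target changes along this direction.** Write $M^{-1}e_{i_0}=(\mathbf y,\mathbf y')$. At $\xi=0$ this vector equals $(\frac{32}{63}e_{i_0},\frac4{63}e_{i_0})$. By the resolvent identity, it stays within distance $\alpha$ of that value whenever $\|\xi\|_{\max}\le\alpha$. In this region the derivative of $F_{i_0}$ along $h$ is therefore

$$2\gamma(a^\top\mathbf y)(a'^\top\mathbf y')\ge2\gamma\Big(\frac{16}{63}-\alpha\Big)\Big(\frac2{63}-\alpha\Big)\ge\frac\gamma{100}=2\delta .$$

Let $S=\{\xi:\|\xi\|_{\max}\le\alpha/2,\ |F_{i_0}-\tilde F_{i_0}|<\delta\}$. The sets $S-h$, $S$ and $S+h$ are pairwise disjoint. Integrating (3) over $S$ shows that $S$ has conditional probability at most $1/2.8<0.36$.

Finally, the unconditional probability that $\|\xi\|_{\max}>\alpha/2$ is at most $2k^2e^{-r\alpha^2/8}\le0.01$. The expected score is thus at most $(0.08+0.36+0.01)k$. ∎

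### B. Graph Design

Set $k=100(q+1)$ and $N=\lfloor n/(5k)\rfloor$. For large $C$, we have $N\ge2$ and $N\ge n/(10k)$. Both constructions have a pivot $v$ and $4k$ clusters of $N$ nodes, indexed by $\Phi=[2k]\times\{\pm1\}$. The remaining nodes, at least $kN-1$ of them, are leaves attached to $v$.

For $i,j\in[k]$, the line of cluster $(i,\pm1)$ is row $i$, and the line of cluster $(k+j,\pm1)$ is column $j$. Let $Q$ be the symmetric stochastic matrix on $\Phi$ whose nonzero entries are given by

$$Q_{(i,\sigma),(k+j,\sigma')}=\mu_{ij}(1+\sigma\sigma'\beta_{ij})/2 .$$

On vectors that are odd in the sign, $2I-Q$ acts as $M$. On even vectors, its action does not depend on $\xi$. This has two consequences.

First, for $\phi=(i,+1)$ with $i\in[k]$,

$$\big((2I-Q)^{-1}\big)_{\phi\phi}=F_i/2+\text{a number independent of }\xi. \tag{4}$$

Second, at most one noisy solve yields a solution of any system in $2I-Q$ with relative energy-norm error at most $\sqrt3\,\eta$. Indeed,

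$$\|M^{-1}\zeta\|_M^2\le\eta^2\|\mathbf b\|^2\le3\eta^2\|M^{-1}\mathbf b\|_M^2. \tag{5}$$

Note also that $2I-Q\succeq I$. We take $\eta=\theta/4$.

**The graph for setting (a).** For large $C$, the hypothesis gives $N\ge\max\{\tau,2k+1\}$. Put

$$D=\lceil3N/\tau\rceil\le\min\{N,4N/\tau\},\qquad p=\frac D{N(N-1)}\le\frac1{2k}.$$

The cluster nodes are the pairs $(x,\phi)\in[N]\times\Phi$. Those with $x\le D$ are joined to $v$.

Independently, each pair $\{x,y\}\subseteq[N]$ receives *type* $(i,j)$ with probability $p\mu_{ij}$, and no type with probability $1-pk$. A pair of type $(i,j)$ also receives an independent sign $\sigma$ with mean $\beta_{ij}$. Its involution $\iota_{xy}$ of $\Phi$ exchanges $(i,1)$ with $(k+j,\sigma)$ and $(i,-1)$ with $(k+j,-\sigma)$, and fixes everything else. For a pair with no type, $\iota_{xy}$ is the identity. For every pair and every $\phi$, join $(x,\phi)$ to $(y,\iota_{xy}(\phi))$.

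The graph is simple and connected. Its degrees do not depend on the labels, and $v$ has the largest degree. Until the walk hits $v$, its first coordinate is a Markov chain whose law does not depend on the labels. Hence $Xd$ does not depend on them either.

Write a vector on the cluster nodes as $\mathbf f=\bar{\mathbf f}+\mathbf f^\circ$. Here $\bar{\mathbf f}$ is constant on clusters, with values $\mathbf g\in\mathbb R^\Phi$, and $\mathbf f^\circ$ sums to zero on each cluster. Define $L^*$ by

$$\mathbf f^\top L^*\mathbf f=N\|\mathbf f^\circ\|^2+D\,\mathbf g^\top(2I-Q)\mathbf g ,$$

extended by an identity block on the pivot's leaves, as in $L_v$. This matrix depends on $\xi$ but not on the labels.

**Lemma IV.2.** *Let $\kappa=\min\{\epsilon,\theta\}/10$. In setting (a), for large $C$ and every $\xi$, with probability at least $0.99$ we have $(1-\kappa)L^*\preceq L_v\preceq(1+\kappa)L^*$.*

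*Proof.* Put $\kappa_0=\sqrt{k\log n/D}$. Then $\kappa_0=O(k\sqrt{\tau\log n/n})=O(\kappa/C)$.

If $Q_{\phi\psi}>0$, the number of edges between clusters $\phi$ and $\psi$ is twice a binomial variable with mean $DQ_{\phi\psi}/2\ge D/(18k)$. Other pairs of clusters have no edges between them. The number of typed pairs containing a given $x$ is binomial with mean at most $k$. By Chernoff and union bounds, the following hold with probability at least $0.99$:

- every inter-cluster edge count is $(1\pm O(\kappa_0))DQ_{\phi\psi}$;
- every $x$ lies in $O(k\log n)$ typed pairs.

Let $\mathcal E_-$ be the Laplacian form of the edges missing from the cliques on the clusters. Let $\mathcal E_+$ be that of the inter-cluster and cluster-pivot edges, with value zero at $v$. Then

$$\mathbf f^\top L_v\mathbf f=N\|\mathbf f^\circ\|^2-\mathcal E_-(\mathbf f^\circ)+\mathcal E_+(\bar{\mathbf f}+\mathbf f^\circ).$$

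The edge counts give $\mathcal E_+(\bar{\mathbf f})=(1\pm O(\kappa_0))D\,\mathbf g^\top(2I-Q)\mathbf g$. Both edge sets have degree $O(k\log n)$ at every cluster node, and $D\le N$. Therefore $\mathcal E_\pm(\mathbf f^\circ)=O(\kappa_0^2)N\|\mathbf f^\circ\|^2$. By Cauchy–Schwarz, the cross term in $\mathcal E_+$ is at most $O(\kappa_0)\,\mathbf f^\top L^*\mathbf f$ in absolute value. The total relative error is $O(\kappa_0)$, which is at most $\kappa$ for large $C$. ∎

**The graph for setting (b).** Put $\omega=(\tau-1)/2\ge1$. Each cluster is a star with a hub and $N-1$ leaves. All leaf edges, including those at the pivot, have weight $\omega$. Hubs $\phi$ and $\psi$ are joined with weight $Q_{\phi\psi}$, and each hub is joined to $v$ with weight $1$. Hubs have degree $d_0=2+(N-1)\omega$, and $v$ has the largest degree. In this setting, put $D=1$ and $p=1/d_0$.

In both settings,

$$p\le\frac8{N\tau}\le\frac{80k}{n\tau}. \tag{6}$$

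**Lemma IV.3.** *In either setting, a player can simulate an algorithm on the graph above so that the following hold.*

*(i) The initial data $V,v,d,Xd$ are nonrandom, and each solve costs at most one noisy solve.*

*(ii) Each probe is charged to at most one line and causes at most one toss, of a coin on that line. Given $\xi$ and everything exposed earlier, it tosses coin $(i,j)$ with probability at most $2p\mu_{ij}$.*

*(iii) There is an event of probability at least $0.99$, depending only on $\xi$ and the graph, on which the graph is an admissible input and all solver answers meet the guarantee. On this event, every node $u$ of cluster $(i,+1)$, $i\in[k]$, satisfies*

$$\frac{H_u}\nu\le\frac{23}D,\qquad\Big|\frac{H_u}\nu-\frac{F_i}{2D}-o_u\Big|\le\frac\epsilon D, \tag{7}$$

*where the offset $o_u$ is nonrandom.*

*Proof.* **Setting (a).** We have already seen that the initial data are nonrandom. For (iii), take the event of Lemma IV.2.

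Let $\hat{\mathbf b}$ be the vector of cluster sums of $\mathbf b$. On the cluster nodes, $(L^*)^{-1}\mathbf b$ is $\mathbf b^\circ/N$ plus the vector with cluster values $D^{-1}(2I-Q)^{-1}\hat{\mathbf b}$. The player answers a solve by dropping coordinate $v$, applying $(L^*)^{-1}$ with a noisy solve, and putting zero at $v$. The exact solution is $X\mathbf b$ up to a constant vector. By Lemma IV.2 and (5), the relative error is at most $\kappa+(1+\kappa)\sqrt3\,\eta<\theta$.

For $u$ in cluster $\phi$,

$$\big((L^*)^{-1}\big)_{uu}=\frac{1-1/N}N+\frac{\big((2I-Q)^{-1}\big)_{\phi\phi}}D\le\frac2D .$$

So $X_{uu}$ differs from this value by at most $3\kappa/D$, and $X_{uu}\le3/D$. It follows that $t_u\le3N/D\le\tau$. Leaves have $t_u=1$, so the graph lies in $\mathcal C_0(n,\tau)$. Also $\nu\ge4kN(N-1)\ge nN/5$, whence $T/\nu\le5\tau/N\le20/D$. Now (1) and (4) give (7).

To answer probes, the player draws all the types, which are independent of $\xi$. The neighbors of $(x,\phi)$ are listed by first coordinate, with the pivot last. A walk step is a neighbor query with a random index. Every probe then either has a fixed answer or is determined by a single value $\iota_{xy}(\phi)$. In the latter case we charge it to the line of $\phi$.

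If $\{x,y\}$ has no type on that line, the value is $\phi$. Otherwise the pair is *exposed*, and on first exposure the player obtains its sign by tossing the coin of its type. The remaining signs are drawn after the run, which gives the graph its correct law.

Solver answers do not involve the labels. For an unexposed pair, the history therefore says only that its type avoids certain lines. Its conditional probability of having type $(i,j)$ is at most $p\mu_{ij}/(1-pk)\le2p\mu_{ij}$. This proves (ii).

**Setting (b).** The vector $X\mathbf b$ has hub values $(2I-Q)^{-1}\hat{\mathbf b}$. Its value at a leaf $u$ is the value at the neighbor of $u$ plus $\mathbf b_u/\omega$. By (5), one noisy solve thus yields an answer that meets the guarantee. The cluster sums of $d$ are all equal and $(2I-Q)\mathbf 1=\mathbf 1$, so $Xd$ is nonrandom.

In cluster $\phi$, $X_{uu}$ equals $((2I-Q)^{-1})_{\phi\phi}\le1$ at the hub and is larger by $1/\omega$ at a leaf. At a leaf of the pivot it is $1/\omega$. Hence every $X_{uu}\le2$, so $T/\nu\le 2$, and (7) follows from (1) and (4). Also

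$$T\le n+4k\big((N-1)\omega+d_0\big)\le n+8kN\omega\le n\tau .$$

A step from a hub is charged to the line of its cluster. For each coin $(i,j)$ on that line, the player selects it with probability $p\mu_{ij}$ and tosses it to determine the sign of the destination hub. All other transitions are independent of $\xi$. ∎

### C. Proof of Theorem III.1

Let $r=\lfloor(2\cdot10^7k\epsilon)^{-2}\rfloor$, so that $\delta\ge5000\epsilon$. For small $c$, condition (2) gives $r\ge C_0\log k$, $k^22^{-r}\le0.01$ and $rk^2=\Omega(\epsilon^{-2})$. Suppose that

$$s\le\frac{rk^2}{1200p}, \tag{8}$$

and simulate the algorithm by Lemma IV.3, enforcing its query limits.

**The run is usually balanced.** Declare a line exceptional if it is charged more than $100s/k$ times. There are at most $k/100$ such lines.

For a coin $(i,j)$, count the tosses caused by the first $\lfloor100s/k\rfloor$ probes charged to each of its two lines. This includes all its tosses when neither line is exceptional. By Lemma IV.3(ii) and (8), the count is stochastically dominated by a binomial variable with mean at most

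$$400sp\mu_{ij}/k\le\tfrac16\cdot2rk\mu_{ij}.$$

A binomial variable with mean at most $R/6$ reaches $R$ with probability at most $2^{-R}$. Since $2rk\mu_{ij}\ge r$, the run is balanced with probability at least $1-k^22^{-r}\ge0.99$.

**Accurate centralities give a high score.** Let $\tilde F_i$ be the average of $2D(\tilde H_u/\nu-o_u)$ over cluster $(i,+1)$. If the mean relative error is at most $\epsilon$, then (7) gives

$$\frac1k\sum_i|\tilde F_i-F_i|\le2\epsilon+\frac{46}{kN}\sum_u\frac{|\tilde H_u-H_u|}{H_u}\le2\epsilon+\frac{46n\epsilon}{kN}\le500\epsilon .$$

Under the additive guarantee in setting (a), cluster nodes satisfy $|\tilde H_u-H_u|/\nu\le\epsilon\tau/d_u\le8\epsilon/D$, and the bound $500\epsilon$ again follows. In either case, at least $0.9k$ indices have error below $\delta$.

With probability at least $0.99\cdot\frac23-0.01=0.65$, the event of Lemma IV.3(iii) holds, the algorithm succeeds and the run is balanced. The expected score is then at least $0.585k$. Since $q\le k/100$, this contradicts Lemma IV.1.

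So (8) is false, and (6) gives $s=\Omega(n\tau/(k\epsilon^2))$. ∎

## V. HybridWalk Algorithm: Correcting Samples with Solves

HybridWalk builds an approximate Laplacian from walk steps and uses the solves to estimate the error of that approximation. It works with any pivot and does not need the pivot solve. All matrices in this section act on $\mathbf 1^\perp$.

### A. Theoretical Foundation

Suppose that we have integers $n_u\ge lt_u$ for $u\ne v$. Put $\rho_u=n_u/d_u$ and $\rho_v=0$. Take $n_u$ independent walk steps from each $u\neq v$. For each step $u\to w$, add an edge $uw$ of weight $1/(\rho_u+\rho_w)$. We call the Laplacian $\hat L$ of the result a *sampled Laplacian*, and say that it is *close* if $\frac12L\preceq\hat L\preceq\frac32L$.

**Lemma V.1.** *$\hat L$ is close with probability at least $1-2ne^{-l/12}$. For every fixed $\mathbf b\perp\mathbf 1$,*

$$\mathbb E\Big[\mathbb 1_{\rm close}\,\|(L^\dagger-\hat L^\dagger)\mathbf b\|_L^2\Big]\le\frac4l\,\mathbf b^\top L^\dagger\mathbf b .$$

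*Proof.* An edge of weight $A_{uw}$ is sampled $A_{uw}(\rho_u+\rho_w)$ times in expectation, so $\mathbb E\hat L=L$. Thus $Y=L^{\dagger/2}\hat LL^{\dagger/2}$ is a sum of independent positive semidefinite matrices $Y_i$, with $\mathbb EY=I$. By the triangle inequality for resistance, a step $u\to w$ gives

$$\|Y_i\|=\frac{R_{uw}}{\rho_u+\rho_w}\le\frac{R_{uv}+R_{wv}}{\rho_u+\rho_w}\le\frac1l .$$

For such a sum, the matrix Chernoff bound [11] gives $\Pr(\|Y-I\|>1/2)\le2ne^{-l/12}$. Moreover, $\mathbb E(Y-I)^2\preceq\sum_i\mathbb EY_i^2\preceq I/l$. When $\hat L$ is close,

$$\|(L^\dagger-\hat L^\dagger)\mathbf b\|_L=\|Y^{-1}(Y-I)L^{\dagger/2}\mathbf b\|\le2\|(Y-I)L^{\dagger/2}\mathbf b\| .$$

Square and take expectations. ∎

### B. Algorithm Design

With isotropic random right-hand sides, our analysis would need $\theta\lesssim\epsilon/\sqrt n$, which lies outside setting (a). We therefore divide the space into $B$ bands, according to how strongly each direction affects the centralities, and treat the bands separately.

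**Algorithm 1:** HybridWalk$(\mathcal G,v,q,l,B)$

1. Run Wilson's algorithm $l$ times, and set $n_u=2l\tilde t_u$.
2. Draw two independent sampled Laplacians $L_1$ and $L_2$. Report failure if either is singular on $\mathbf 1^\perp$.
3. Set $\mathbf z_u=L_1^{\dagger/2}\chi_u$ and $\Sigma=\frac1n\sum_u\mathbf z_u\mathbf z_u^\top/\|\mathbf z_u\|^2$.
4. For $1\le j<B$, let $\Pi_j$ be the spectral projector of $\Sigma$ for $(n^{-j/B},n^{-(j-1)/B}]$. Let $\Pi_B$ project onto the rest of $\mathbf 1^\perp$. Set $\Psi_j=\Pi_j+2\sum_{j'>j}\Pi_{j'}$.
5. Let $q'=\lfloor q/B\rfloor$. For $j\in[B]$ and $i\in[q']$, draw $\mathbf g_{ji}\sim N(0,\Pi_j)$ independently. Solve with $\mathbf b=L_1^{1/2}\mathbf g_{ji}$ to obtain $\mathbf x$, and set $\mathbf y_{ji}=L_1^{1/2}(\mathbf x-L_2^\dagger\mathbf b)$.
6. Return the following values, omitting the sum if $q'=0$:
$$\tilde H_u=\nu\Big(\chi_u^\top L_2^\dagger\chi_u+\frac1{q'}\sum_{j,i}(\mathbf z_u^\top\mathbf g_{ji})(\mathbf z_u^\top\Psi_j\mathbf y_{ji})\Big).$$

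### C. Performance Analysis

**Theorem V.2.** *Let $B\ge1$ and $q\ge0$ be integers, let $\epsilon\in(0,1)$, and suppose $\theta\le\epsilon n^{-1/(2B)}/(300B)$. For a sufficiently large constant $C_1$, set*

$$l=\Big\lceil C_1\Big(\frac B{(q+1)\epsilon^2}+\log n\Big)\Big\rceil .$$

*On every connected weighted graph, HybridWalk uses at most $q$ solves. With probability at least $0.9$, it takes $O(lT)$ walk steps and has mean relative error at most $\epsilon$.*

*Proof.* By Lemma II.1, with probability at least $0.99$ we have $lt_u\le n_u\le3lt_u$ for all $u\neq v$. The number of steps is then $O(lT)$, and each of $L_1,L_2$ is close with probability at least $0.99$. Condition on such $n_u$ and on a close $L_1$. This fixes $\mathbf z_u$, $\Pi_j$ and $\Psi_j$. Write $\mathbb E'$ for expectation after multiplication by the indicator that $L_2$ is close.

Put $\Delta=L_1^{1/2}(L^\dagger-L_2^\dagger)L_1^{1/2}$. Then

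$$H_u/\nu=\chi_u^\top L_2^\dagger\chi_u+\mathbf z_u^\top\Delta\mathbf z_u,\qquad\|\mathbf z_u\|^2\le2H_u/\nu .$$

For every fixed $\mathbf z$, Lemma V.1 with $\mathbf b=L_1^{1/2}\mathbf z$ gives

$$\mathbb E'\|\Delta\mathbf z\|^2\le\tfrac32\cdot\tfrac4l\cdot\tfrac32\|\mathbf z\|^2=\tfrac9l\|\mathbf z\|^2. \tag{9}$$

If $q'=0$, then (9) bounds the relative error at each node by $6/\sqrt l$ under $\mathbb E'$. This is at most $\epsilon/25$, because $q+1\le B$.

Now let $q'\ge1$, so that $q'\ge(q+1)/(2B)$. The solver guarantee gives $\mathbf y_{ji}=\Delta\mathbf g_{ji}+\mathbf w_{ji}$ with $\|\mathbf w_{ji}\|\le\frac32\theta\|\mathbf g_{ji}\|$. We bound the effects of the two terms separately.

**Sampling error.** Omit the vectors $\mathbf w_{ji}$ and condition on $L_2$. Since $\Delta$ is symmetric, the correction in Step 6 has mean

$$\sum_j\mathbf z_u^\top\Psi_j\Delta\Pi_j\mathbf z_u=\mathbf z_u^\top\Delta\mathbf z_u .$$

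A product of two centered jointly Gaussian variables has variance at most twice the product of their variances. So the variance of the correction is at most

$$\frac2{q'}\sum_j\|\Pi_j\mathbf z_u\|^2\,\|\Delta\Psi_j\mathbf z_u\|^2 .$$

By (9) and $\|\Psi_j\|\le2$, this is at most $72\|\mathbf z_u\|^4/(q'l)$ under $\mathbb E'$. The resulting relative error is at most $17/\sqrt{q'l}\le\epsilon/50$ under $\mathbb E'$.

**Solver error.** We have $\operatorname{Tr}\Sigma=1$, $\operatorname{rank}\Pi_j\le n^{j/B}$ and $\Psi_j\Sigma\Psi_j\preceq4n^{-(j-1)/B}I$. Consider one pair $(\mathbf g,\mathbf w)$ from band $j$. Before division by $q'$, its contribution to the mean relative error is at most

$$\frac2n\sum_u\frac{|\mathbf z_u^\top\mathbf g|\,|\mathbf z_u^\top\Psi_j\mathbf w|}{\|\mathbf z_u\|^2}\le2\|\mathbf g\|_\Sigma\|\Psi_j\mathbf w\|_\Sigma\le6\theta n^{-(j-1)/(2B)}\|\mathbf g\|_\Sigma\|\mathbf g\| .$$

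Since $\mathbb E\|\mathbf g\|_\Sigma^2\le1$ and $\mathbb E\|\mathbf g\|^2\le n^{j/B}$, the expectation is at most $6\theta n^{1/(2B)}$. The $B$ bands together contribute at most $\epsilon/50$.

In both cases the mean relative error is at most $\epsilon/25$ under $\mathbb E'$. By Markov's inequality, the total failure probability is at most $0.03+0.04$. ∎

**Corollary V.3.** *Assume (2), $\tau\ge3$, $\epsilon\le1/\log n$, and $n$ sufficiently large. With $q$ solves, the optimal number of probes for mean relative error $\epsilon$ is*

$$\Theta\Big(\frac{n\tau}{(q+1)\epsilon^2}\Big)$$

*in each of the following cases:*

*(a) on $\mathcal C_0(n,\tau)$ with all probes, if $\theta=n^{-1/3}$, $\epsilon\ge n^{-1/20}$ and $\tau\le n^{1/5}$;*

*(b) on $\mathcal C(n,\tau)$ with walk steps, if $n\ge C(q+1)$ and $0<\theta\le\epsilon/(300\sqrt n)$.*

*Proof.* Condition (2) gives $q+1\le1/\epsilon$, and hence $\log n\le1/((q+1)\epsilon^2)$. Apply Theorem V.2 with $B=2$ in case (a) and $B=1$ in case (b), stopping the algorithm if it exceeds its budget. The lower bound is Theorem III.1. Its hypothesis in case (a) holds because $(q+1)\sqrt{\tau\log n/n}\le n^{-0.35}\sqrt{\log n}$. ∎

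**Discussion: scope of the bounds.** These results count queries, and we claim no running-time improvement for HybridWalk. The lower bound limits the access to the graph that is needed outside the solver. The unweighted hard graphs are dense, so it does not exclude fast algorithms that read every edge, such as FastChol [1]. In setting (a), the pivot solve is exact, but further solves more accurate than the stated tolerance are not covered.

## VI. Related Work

Angriman et al. [4] combined one solve with sampled spanning trees to estimate the diagonal of $L^\dagger$. Liao et al. [12] developed further sampling methods based on $L_v^{-1}$, and Liu et al. [1] brought this approach to RWC. When the whole graph is read, algorithms for effective resistances are known whose dependence on $\epsilon$ is better than $\epsilon^{-2}$ [13], [14].

The closest lower bounds fall into two groups. For probes, Cai, Chen and Peng [5] proved $\Omega(n)$ bounds for a single resistance and for the Kirchhoff index. Cui, Wei and Yang [6] obtained nearly tight additive-error bounds for a single resistance, and an $\Omega(\epsilon^{-2})$ bound for relative error. One solve determines a single resistance, so single-pair bounds do not extend to our model. For matrix-vector queries, lower bounds are known for the trace [7], the trace of the inverse [8] and the diagonal [9].

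Our proofs adapt several known ideas. Arguing about the part of a matrix orthogonal to all queries is standard in matrix-vector lower bounds [8], [9], and Lemma IV.1 combines it with a variant of Le Cam's method. The splitting into even and odd vectors is that of signed 2-lifts [15]. Lemma V.1 is resistance sampling [16], with the triangle inequality supplying overestimates as in [17]. The correction step applies the diagonal estimator of [18] to a residual, a variance reduction also used in [7] and [19]. What is new here is the joint lower bound for solves and probes, and an algorithm that meets it.

## VII. Conclusion

In the range of Corollary V.3, $q$ solves beyond the pivot solve reduce the number of probes needed for RWC by a factor of order $q+1$, and by no more. With no further solves, in the range of Corollary III.2, no sampling scheme improves on a suitably tuned FastWalk by more than $O(\log n)$ in the worst case. We have not determined the trade-off for $q$ beyond (2), or for unweighted graphs when the further solves are arbitrarily accurate.
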